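# Optimal Risk Sharing by Tranches under Convex Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when agents with law-invariant convex risk measures share a loss by a ladder, that is, by assigning a Borel set of loss levels to each agent. Ludkovski and Young obtained ladders for distortion risk measures and conjectured that they persist for all law-invariant convex risk measures. Among real-valued risk measures on $L^q$, $1\le q\le\infty$, we find the largest class that contains the distortion risk measures and in which every comonotone Pareto optimum is a mixture of Pareto optimal ladders. It consists of the risk measures of *locally finite rank*. Membership is decided by two-agent markets against distortion counterparties. It guarantees ladders for any number of agents, with linear transaction costs and finitely many regulatory constraints from the same class. Every other law-invariant convex risk measure forces proportional sharing in some two-agent market whose shares are prescribed outside one band of losses.

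*Keywords:* convex risk measures, comonotonicity, tranches, Pareto optimal allocations.

## 1. Introduction

Suppose that $n\ge2$ agents pool their losses and divide the total $X$. If they are risk averse, they lose nothing by using a comonotone rule, under which agent $i$ pays $f_i(X)$ for a non-decreasing function $f_i$ [17, 19]. Two kinds of rule dominate the theory. Under the first, which goes back to Borch [7], several agents share each additional unit of loss. Under the second, which goes back to Arrow's deductible [1], each additional unit falls on a single agent. The second kind is a *ladder* of tranches, as used in reinsurance and credit markets. We ask which preferences lead to it.

For law-invariant convex risk measures, comonotone optima exist by Jouini et al. [14] and Filipović and Svindland [10]. Ludkovski and Young [20] solved the problem for distortion risk measures. There each loss level goes to the agent who bears it most cheaply, so fractional shares arise only from averaging optimal ladders. They conjectured that ladders persist for all law-invariant convex risk measures, with or without third-party constraints [20, Remark 4 and Section 7]. Some restriction is needed, because entropic agents share proportionally [3], as [20] itself notes. The problem is therefore to find the domain on which the conjecture holds.

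Later work established layered contracts for particular families, such as distortions [2] and expectiles [8]. Wang et al. [23] derived mixtures of the mean and Expected Shortfall from the efficiency of deductible contracts. For coherent risk measures, Ghossoub and Zhu [12] describe the optima through endogenous worst-case distortions. These distortions can coincide on large sets, and whether a layer can then go to a single agent is precisely our question. Constraints were recently studied in [5, 6]. To our knowledge, the domain of the conjecture has not been determined.

Our main result, Theorem 3, is a dichotomy. Every law-invariant convex risk measure has exactly one of the following properties.

1. It has a *rigid band*: at some loss, it is strictly convex along every trade of layers within some set of positive measure.
2. It has *locally finite rank*: at every loss, almost all of the loss axis splits into countably many pieces. On each piece, the agent is indifferent to a small enough amount of any trade that preserves finitely many distortion integrals.

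In the first case, some optimum against a distortion counterparty is not a mixture of optimal ladders. If all agents and regulators are in the second case, every comonotone optimum is such a mixture, also under transaction costs and constraints (Theorem 4). Thus a test on each risk measure separately, in frictionless two-agent markets, settles the general constrained problem.

That finite rank yields ladders follows from the extreme point argument in Lindenstrauss's proof of Lyapunov's convexity theorem [18]. The converse is the main step. For infinitely many linear conditions and a fixed measure, Kingman and Robertson [15] and Knowles [16] characterized Lyapunov's property by the existence of one null direction on every set of positive measure. That condition is much weaker than finite rank. We show that it does force finite rank when it holds throughout a closed convex set of measures (Theorem 2).

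Section 2 sets up the model. Section 3 derives the consequences of finite rank and of rigidity for Pareto optima, and Section 4 proves the dichotomy. Section 5 adds costs and constraints. Section 6 gives examples, including the exponential-distortion risk measure proposed for study in [20]. Section 7 shows that for a fixed bounded loss, a generic frictionless market has an optimal ladder. Section 8 concludes.

## 2. Model for Risk Sharing

### 2.1. Convex Risk Measures

Fix a standard atomless probability space and $q\in[1,\infty]$. Random variables are losses, $S_Y(t)=\mathbb P(Y>t)$, and $|B|$ is the Lebesgue measure of $B\subset\mathbb R$.

Throughout, a *risk measure* is a map $\rho:L^q\to\mathbb R$ that is law-invariant, monotone, convex and cash equivariant, meaning $\rho(Y+a)=\rho(Y)+a$. A *distortion* is a non-decreasing concave $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. When it is finite on $L^q$, the functional
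$$H_g(Y)=\int_{\mathbb R}\big(g(S_Y(t))-1_{\{t<0\}}\big)\,dt$$
is a *distortion risk measure*. It is subadditive, and additive for comonotone losses. If $\varphi$ is non-decreasing and locally Lipschitz, and $\varphi(Y)\in L^q$, substitution gives
$$H_g(\varphi(Y))=\varphi(0)+\int_{\mathbb R}\big(g(S_Y(t))-1_{\{t<0\}}\big)\varphi'(t)\,dt.\tag{1}$$

We use three standard properties of a risk measure $\rho$.

* **(P1)** $\rho$ preserves the convex order $\le_{cx}$ [4, 10].
* **(P2)** If $Y_k\to Y$ a.s. and $\sup_k|Y_k|\in L^q$, then $\rho(Y)\le\liminf_k\rho(Y_k)$. See [22] for $q<\infty$ and [13] for $q=\infty$.
* **(P3)** For each $Y$ there is a distortion risk measure $H_g$ such that $\rho(W)\ge\rho(Y)+H_g(W)-H_g(Y)$ for all $W$.

To obtain (P3) for $q<\infty$, take a subgradient $Z$ of $\rho$ at $Y$ [22] and put $g(p)=\int_0^pS_Z^{-1}(s)\,ds$. The supremum of $\mathbb E[ZW']$ over all $W'$ distributed as $W$ is $H_g(W)$, so (P3) follows from law invariance. For $q=\infty$, the representation $\rho=\sup_g(H_g-\beta(g))$ of [11, Section 4.5] gives distortions $g_k$ that satisfy (P3) up to an error $1/k$. Take a pointwise convergent subsequence by Helly's theorem.

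### 2.2. Economic Objective

An *allocation* of $X\in L^q$ is a vector $(Y_1,\dots,Y_n)\in(L^q)^n$ with sum $X$. Until Section 5, agent $i$ minimizes $\rho_i(Y_i)$. An allocation is *Pareto optimal* if no other allocation lowers one agent's risk without raising another's. By cash equivariance, this means that it minimizes $\sum_i\rho_i(Y_i)$.

A *rule* is a vector $f=(f_1,\dots,f_n)$ of non-decreasing functions on $\mathbb R$ with $\sum_if_i(x)=x$. Each $f_i$ is 1-Lipschitz. We call $f$ Pareto optimal if the allocation $(f_i(X))_i$ is. We recall the comonotone improvement theorem [19].

* **(P4)** For every allocation $(Y_i)_i$ there is a rule $f$ with $f_i(X)\le_{cx}Y_i$ for all $i$.

The rules with a given value at $0$ form a compact, metrizable, convex set under locally uniform convergence. On this set, convergence implies weak$^*$ convergence of the derivatives. By (P2), the convex map $f\mapsto\rho(f_i(X))$ is lower semicontinuous there. In particular, Pareto optimal rules exist.

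**Definition 1.** A rule $f$ is a *ladder on* a Borel set $T$ if $f_i'\in\{0,1\}$ a.e. on $T$ for all $i$. It is a *ladder* if this holds with $T=\mathbb R$. A rule $f$ is a *mixture* of rules with some property if $f(x)=\int\tilde f(x)\,\Pi(d\tilde f)$ for a probability measure $\Pi$ under which almost every $\tilde f$ has that property and satisfies $\tilde f(0)=f(0)$.

The tranche $\{f_i'=1\}$ need not be a finite union of intervals. This generality is already needed in [20], since two distortions can cross infinitely often.

We use two facts about a compact metrizable convex set in a locally convex space [21]. Every point is the barycenter of a probability measure on the extreme points (Choquet). An extreme point is the barycenter only of its own point mass (Bauer).

### 2.3. Bands and Rank

A *band* is a bounded Borel set $B\subset\mathbb R$ with $|B|>0$. For $h\in L^\infty(B)$, extended by zero, put
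$$Y^h=\int h(t)\,1_{\{Y>t\}}\,dt .$$
This is a portfolio of thin layers of $Y$, with position $h(t)$ at level $t$. We call $h$ *neutral* for $\rho$ at $Y$ if $\rho(Y+\varepsilon Y^h)=\rho(Y)$ for all sufficiently small $|\varepsilon|$. By convexity, it suffices to check the inequality $\le$ for both signs of $\varepsilon$.

**Definition 2.** A risk measure $\rho$ has *locally finite rank* if for every $Y\in L^q$ and every band $B$ there are a band $B'\subset B$ and continuous functions $g_1,\dots,g_r$ on $[0,1]$ such that every $h\in L^\infty(B')$ with
$$\int h(t)\,g_s(S_Y(t))\,dt=0,\qquad s=1,\dots,r,\tag{2}$$
is neutral at $Y$.

The $g_s$ need not be monotone or concave, and $r$ may depend on $Y$ and $B'$. By exhaustion, countably many such bands $B'$ cover almost all of $\mathbb R$.

By (1), every distortion risk measure has locally finite rank, with $r=1$. If $g$ jumps at $0$, choose $B'$ so that $S_Y$ is positive throughout or zero throughout, and let $g_1$ be the continuous extension of $g$ from $(0,1]$.

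**Definition 3.** A risk measure $\rho$ has a *rigid band* if there are $Y\in L^q$ and a band $B$ such that
$$\rho(Y+Y^h)+\rho(Y-Y^h)>2\rho(Y)\qquad\text{for all nonzero }h\in L^\infty(B).\tag{3}$$

## 3. Pareto Optimal Allocations

Our first lemma transfers Definition 2 from an agent's share to the total loss.

**Lemma 1.** *Let $\rho$ have locally finite rank, and let $X\in L^q$. Let $\varphi$ be non-decreasing and Lipschitz, with $\varphi'\ge\eta>0$ a.e. on a band $E$. Then there are a band $E'\subset E$ and continuous $g_1,\dots,g_r$ with the following property. If $u\in L^\infty(E')$ and $\int u\,g_s(S_X)\,dt=0$ for all $s$, then $\rho(\varphi(X)+\varepsilon X^u)=\rho(\varphi(X))$ for all small $|\varepsilon|$.*

*Proof.* Shrink $E$ to a compact band at every point of which $\varphi'$ exists and is at least $\eta$. Put $Y=\varphi(X)$. Then $\varphi$ is injective on $E$, and $\{X>t\}=\{Y>\varphi(t)\}$ for $t\in E$. The set $\varphi(E)$ is a band, because $|\varphi(E)|=\int_E\varphi'$.

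Take $B'\subset\varphi(E)$ and $g_1,\dots,g_r$ from Definition 2, and let $E'=E\cap\varphi^{-1}(B')$. This is a band since $\varphi$ is Lipschitz. Given $u$, define $h\in L^\infty(B')$ by $h(\varphi(t))=u(t)/\varphi'(t)$. Substitution gives $Y^h=X^u$ and $\int h\,g_s(S_Y)=\int u\,g_s(S_X)$. ∎

It follows that two agents of locally finite rank never need to share a loss level, whoever else is in the market.

**Theorem 1.** *Let $X\in L^q$, let $f$ be a rule, and let $T\subset\mathbb R$ be Borel. Attach a finite family $\mathcal F_i$ of risk measures to each agent $i$. Let $I$ be the set of agents all of whose risk measures have locally finite rank. Then $f$ is a mixture of rules $\tilde f$ such that*

1. *$\rho(\tilde f_i(X))=\rho(f_i(X))$ for all $i$ and all $\rho\in\mathcal F_i$;*
2. *$\tilde f'=f'$ a.e. outside $T$;*
3. *$\tilde f_i'\tilde f_j'=0$ a.e. on $T$ for all distinct $i,j\in I$.*

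*If $I$ contains every agent, these rules are ladders on $T$.*

*Proof.* Let $\mathcal K$ be the set of rules $\tilde f$ with $\tilde f(0)=f(0)$ that satisfy property 2, and property 1 with $\le$ in place of $=$. This set is compact and convex, and it contains $f$.

Suppose that $\tilde f\in\mathcal K$ violates property 3. Then $\tilde f_i',\tilde f_j'\ge\eta>0$ on a band $E\subset T$, for some distinct $i,j\in I$. Apply Lemma 1 successively to the members of $\mathcal F_i$ with $\varphi=\tilde f_i$, and to those of $\mathcal F_j$ with $\varphi=\tilde f_j$. We obtain one band $E'\subset E$ and finitely many linear conditions on $L^\infty(E')$.

Choose $u\ne0$ satisfying these conditions and also $\int_{-\infty}^0u=0$. Add $\varepsilon\int_{-\infty}^xu$ to $\tilde f_i(x)$ and subtract it from $\tilde f_j(x)$. For small $\varepsilon$ of either sign, the result lies in $\mathcal K$. So $\tilde f$ is not extreme.

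By Choquet's theorem, $f$ is therefore the barycenter of a measure $\Pi$ on $\mathcal K$ under which property 3 holds almost surely. Jensen's inequality for lower semicontinuous convex functions gives
$$\rho(f_i(X))\le\int\rho(\tilde f_i(X))\,\Pi(d\tilde f),\qquad\rho\in\mathcal F_i .$$
The integrand is at most the left side, so property 1 holds $\Pi$-almost surely. ∎

A rigid band has the opposite effect.

**Lemma 2.** *Suppose that $\rho$ has a rigid band.*

*(i) There are $X\in L^q$ and a distortion risk measure $H_g$ such that some Pareto optimal rule for $(\rho,H_g)$ is not a mixture of Pareto optimal ladders.*

*(ii) There are $X\in L^q$ and a band $T$ with the following property. Among two-agent rules with $f_1'=1/2$ a.e. outside $T$, every minimizer of $\rho(f_1(X))+\rho(f_2(X))$ also has $f_1'=1/2$ a.e. on $T$.*

*Proof.* Let $Y$ and $B$ satisfy (3).

(i) Take $g$ from (P3) at $Y$. Put $\varphi(y)=y+|B\cap(-\infty,y)|$ and $X=\varphi(Y)$. Consider the rule with $f_1=\varphi^{-1}$, which gives $Y$ to the first agent. For every $W\in L^q$, (P3), subadditivity and comonotone additivity give
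$$\rho(W)+H_g(X-W)\ge\rho(Y)-H_g(Y)+H_g(X)=\rho(Y)+H_g(X-Y).$$
So $f$ is Pareto optimal. It is not a ladder, because $f_1'=1/2$ a.e. on $\varphi(B)$.

Suppose that $f$ is a mixture of Pareto optimal ladders. By Bauer's theorem, it is then the midpoint of two distinct Pareto optimal rules $f^\pm$ with the same value at $0$. Since $f_1'=1$ a.e. outside $\varphi(B)$, the same holds for $f_1^\pm$. Hence $(f_1^\pm\circ\varphi)'=1\pm h$ for a nonzero $h\in L^\infty(B)$, and $f_1^\pm(X)=Y\pm(Y^h+a)$ for a constant $a$.

On the segment from $f^-$ to $f^+$, the two agents' risks are convex and have constant sum. Each is therefore affine, which contradicts (3).

(ii) Take $X=2Y$ and $T=2B$. Up to a cash transfer, an admissible rule gives the shares $Y\pm Y^h$, where $h(y)=2f_1'(2y)-1$ belongs to $L^\infty(B)$. By (3), only $h=0$ is optimal. ∎

## 4. Rigid Bands and Finite Rank

The absence of rigid bands supplies some flat directions on each band. For several agents to trade, their flat directions must overlap. We now show that they have finite codimension on a smaller band, which guarantees this. For a compact metric space $B$, let $\mathcal P(B)$ be the set of Borel probability measures with the weak topology.

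**Theorem 2.** *Let $B$ be a compact metric space, and let $C\subset\mathcal P(B)$ be closed and convex. Assume:*

> **(H)** *If $\mu\in C$ and $\kappa\le\mu$ is a nonzero atomless positive measure, then there is a signed measure $\nu\ne0$ with $|\nu|\le\kappa$ and $\mu\pm\nu\in C$.*

*Then for every atomless $m\in C$ there are a Borel set $B'$ with $m(B')>0$ and bounded Borel functions $\phi_1,\dots,\phi_r$ with the following property. If $h$ is bounded, vanishes outside $B'$, and satisfies $\int h\phi_s\,dm=0$ for all $s$, then $(1+\varepsilon h)m\in C$ for all small $|\varepsilon|$.*

*Proof.* **Step 1: measures in $C$ with a prescribed atom.** By (H), the extreme points of $C$ are purely atomic. Choquet's theorem gives $m=\int\mu\,\Pi(d\mu)$, with $\Pi$ carried by purely atomic members of $C$. The map $(x,\mu)\mapsto\mu(\{x\})$ is upper semicontinuous, hence Borel. For some $\alpha>0$, the measure
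$$Q(dx,d\mu)=1_{\{\mu(\{x\})\ge\alpha\}}\,\mu(dx)\,\Pi(d\mu)$$
on $B\times C$ is nonzero. Its first marginal $m_0$ is at most $m$, and its second marginal is at most $\Pi$.

Disintegrate $Q=m_0(dx)\,\Pi_x(d\mu)$, and let $\mu_x\in C$ be the barycenter of $\Pi_x$. Then $\mu_x\ge\alpha\delta_x$ for $m_0$-a.e. $x$. By Lusin's theorem, there are $\eta>0$ and a compact set $K$ with $m(K)>0$ such that, on $K$,

* $m_0\ge\eta m$;
* $x\mapsto\mu_x$ is continuous;
* $\mu_x\ge\alpha\delta_x$ at every point.

Replace $K$ by the support of $m|_K$. Then every nonempty relatively open subset of $K$ has positive $m$-measure. Since $m$ is atomless, $K$ has no isolated points.

For $\kappa\in\mathcal P(K)$, put $\mu_\kappa=\int\mu_x\,\kappa(dx)$. This measure lies in $C$, depends continuously on $\kappa$, and satisfies $\mu_\kappa\ge\alpha\kappa$. We claim that
$$\text{if }\kappa\le Lm\text{ for some }L\text{ and }\mu_\kappa\pm\nu\in C,\text{ then }m\pm\varepsilon\nu\in C\text{ for all small }\varepsilon>0.\tag{4}$$
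Indeed, $\int\Pi_x\,\kappa(dx)\le(L/\eta)\int\Pi_x\,m_0(dx)\le(L/\eta)\Pi$. For small $\varepsilon$ we can thus write $\Pi=\varepsilon\int\Pi_x\,\kappa(dx)+(1-\varepsilon)\Pi'$ with a probability measure $\Pi'$ on $C$. Taking barycenters gives $m=\varepsilon\mu_\kappa+(1-\varepsilon)\mu'$ with $\mu'\in C$, and (4) follows by convexity.

**Step 2: perturbations carried by a fixed number of points.** Let $(e_l)$ be a dense sequence in the space of continuous functions on $B$. Let $F_l$ be the set of $\kappa\in\mathcal P(K)$ for which some $\nu$ satisfies
$$|\nu|\le\kappa,\qquad\int e_l\,d\nu\ge1,\qquad\mu_\kappa\pm\nu\in C.\tag{5}$$
Each $F_l$ is closed, since signed measures of total variation at most one form a weakly compact set. By (H), applied to $\alpha\kappa\le\mu_\kappa$, every atomless $\kappa$ belongs to some $F_l$.

Every other $\kappa$ belongs to one of the closed sets $D_k=\{\kappa:\max_x\kappa(\{x\})\ge1/k\}$. Since $K$ has no isolated points, the uniform distributions on finite sets with more than $k$ elements are dense in $\mathcal P(K)$. So each $D_k$ is nowhere dense.

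By Baire's theorem, some $F_l$ has nonempty interior. This interior contains a uniform distribution on $d$ distinct points. Hence there are disjoint compact sets $K_1,\dots,K_d\subset K$ of positive $m$-measure such that $\frac1d\sum_j\delta_{x_j}\in F_l$ for every $\mathbf x\in K_1\times\dots\times K_d$.

For such a measure, any $\nu$ in (5) has the form $\sum_jv_j\delta_{x_j}$ with $0\ne v\in[-1,1]^d$. The admissible pairs $(\mathbf x,v)$ form a compact set. Choosing the lexicographically smallest $v$ gives a Borel map $v(\mathbf x)\ne0$ with
$$\frac1d\sum_{j=1}^d\mu_{x_j}\ \pm\ \sum_{j=1}^dv_j(\mathbf x)\,\delta_{x_j}\ \in\ C.\tag{6}$$

**Step 3: removing degenerate points.** Let $m_j$ be $m$ conditioned on $K_j$, and let $M=m_1\otimes\dots\otimes m_d$. Conditioning on coordinates will mean integrating over the other coordinates. There are a nonempty $J\subset\{1,\dots,d\}$, a number $\gamma>0$, and a Borel set $\Gamma$ with $M(\Gamma)>0$, such that on $\Gamma$ we have $|v_j|\ge\gamma$ for $j\in J$ and $v_j=0$ for $j\notin J$.

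We prune $\Gamma$ as one deletes vertices of small degree from a graph. Put $\theta=M(\Gamma)/(2d)$ and $K_j^0=K_j$, and define
$$\Gamma^k=\Gamma\cap\prod_jK_j^k,\qquad K_j^{k+1}=\{y\in K_j^k:\ M(\Gamma^k\mid x_j=y)\ge\theta\}.$$
Then $M(\Gamma^k\setminus\Gamma^{k+1})\le\theta\sum_jm_j(K_j^k\setminus K_j^{k+1})$. These losses sum to at most $d\theta$, so $\Gamma'=\bigcap_k\Gamma^k$ has positive measure. Put $K_j'=\bigcap_kK_j^k$. Then $\Gamma'\subset\prod_jK_j'$, and by continuity from above,
$$M(\Gamma'\mid x_j=y)\ge\theta\qquad\text{for every }y\in K_j'.$$
Redefine $v$ to be $0$ outside $\Gamma'$. This preserves (6).

**Step 4: the Fredholm alternative.** Put $B'=\bigcup_{j\in J}K_j'$ and $\bar m=\sum_{j=1}^dm_j$. For $u\in L^2(B',\bar m)$, extended by zero, define
$$\hat u(\mathbf x)=\sum_{j\in J}v_j(\mathbf x)u(x_j),\qquad(Gu)(y)=\mathbb E_M[v_j\hat u\mid x_j=y]\quad(y\in K_j',\ j\in J).$$
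Then $Gu=wu+Ru$, where
$$w(y)=\mathbb E_M[v_j^2\mid x_j=y]\in[\gamma^2\theta,1]$$
and $R$ is an integral operator. Its kernel is $\mathbb E_M[v_jv_k\mid x_j=y,\,x_k=z]$ on $K_j'\times K_k'$ for $j\ne k$, and zero for $j=k$. This kernel is bounded and symmetric. So $R$ is compact and self-adjoint, and it maps $L^2$ into $L^\infty$.

Thus $G$ is a self-adjoint compact perturbation of an invertible operator. Its null space has a finite basis $\phi_1,\dots,\phi_r$, and its range is the orthogonal complement of that space. Since $u=(Gu-Ru)/w$, the function $u$ is bounded whenever $Gu$ is. In particular, the $\phi_s$ are bounded.

Let $h$ be as in the theorem, and write $hm=\bar h\bar m$. Then $\bar h$ is bounded and orthogonal to every $\phi_s$ in $L^2(\bar m)$. So $\bar h=Gu$ for a bounded Borel $u$. After scaling $h$, we may assume $|\hat u|\le1$.

By convexity, (6) remains true when its second sum is multiplied by $\hat u(\mathbf x)$. Integrating the resulting measures against $M$ gives
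$$\mu_{\bar m/d}\pm(Gu)\,\bar m\in C.$$
Here $(Gu)\bar m=hm$, and $\bar m/d$ is bounded by a multiple of $m$. Now (4) completes the proof. ∎

*Remark 1.* It is not enough to assume (H) at $m$ alone. Let $C$ be the set of probability measures on $[0,1]^2$ with uniform first marginal, and let $m$ be area. Every set of positive area supports a nonzero bounded $h$ that integrates to zero on vertical lines. Yet these $h$ have infinite codimension on every such set. Here (H) fails at the measures carried by graphs.

Next we apply Theorem 2 to a sublevel set of a risk measure.

**Lemma 3.** *A risk measure without a rigid band has locally finite rank.*

*Proof.* Fix $Y$ and a band $B$. Suppose first that $S_Y$ is constant on a band $B'\subset B$. The events $\{Y>t\}$, $t\in B'$, then agree up to null sets. By Fubini's theorem, $Y^h=0$ a.s. whenever $h\in L^\infty(B')$ and $\int h=0$. So $g_1\equiv1$ suffices.

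Otherwise, each of the countably many intervals on which $S_Y$ is constant meets $B$ in a null set. After shrinking $B$, we may assume that it is compact, that it contains no atom of the law of $Y$, and that $S_Y$ is injective on it.

Let $\lambda=|B|$, and let $m$ be normalized Lebesgue measure on $B$. For $\mu\in\mathcal P(B)$, put
$$\psi_\mu(y)=y+\lambda\,(\mu-m)\big((-\infty,y)\big),\qquad Y_\mu=\psi_\mu(Y).$$
The function $\psi_\mu$ is non-decreasing and left-continuous. Its Stieltjes measure is $\lambda\mu$ on $B$ and Lebesgue measure elsewhere. Define
$$C=\{\mu\in\mathcal P(B):\ \rho(Y_\mu)\le\rho(Y)\}.$$
This set is convex and contains $m$. If $\mu_k\to\mu$, then $\psi_{\mu_k}\to\psi_\mu$ outside the atoms of $\mu$, so $Y_{\mu_k}\to Y_\mu$ a.s. Since $|Y_{\mu_k}-Y|\le\lambda$, (P2) shows that $C$ is closed.

We verify (H). Given $\mu$ and $\kappa$, choose $\eta>0$ and disjoint Borel sets $A_1,A_2,A_3\subset B$ of positive $\mu$-measure that contain no atoms of $\mu$ and on which $\kappa\ge\eta\mu$. Put $\tau(z)=\sup\{y:\psi_\mu(y)\le z\}$. Then $\psi_\mu(y)>z$ if and only if $y>\tau(z)$. Consequently, $\tau$ maps Lebesgue measure to the Stieltjes measure of $\psi_\mu$, and $\psi_\mu(\tau(z))=z$ whenever $\tau(z)\in A_i$.

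Each $\tau^{-1}(A_i)$ is thus a band, and it is not rigid at $Y_\mu$. So there are a nonzero $h_i\in L^\infty(\tau^{-1}(A_i))$ and a number $s_i$ with
$$\rho\big(Y_\mu+\varepsilon(Y_\mu)^{h_i}\big)=\rho(Y_\mu)+\varepsilon s_i,\qquad|\varepsilon|\le1.$$
Put $\nu_i=(h_i\circ\psi_\mu)\,\mu|_{A_i}$. This measure is nonzero, because $\lambda|\nu_i|(B)=\int|h_i|$. Moreover,
$$(Y_\mu)^{h_i}=\int h_i(z)\,1_{\{Y>\tau(z)\}}\,dz=\lambda\,\nu_i\big((-\infty,Y)\big).$$

Choose $0\ne\xi\in\mathbb R^3$ with $\sum_i\xi_is_i=\sum_i\xi_i\nu_i(B)=0$, and put $\nu=\sum_i\xi_i\nu_i\ne0$. Scale $\xi$ so that $\sum_i|\xi_i|\le1$ and $|\nu|\le\kappa$. Then $\mu\pm\nu\in\mathcal P(B)$, and convexity gives
$$\rho(Y_{\mu\pm\nu})\le\rho(Y_\mu)\pm\sum_i\xi_is_i=\rho(Y_\mu).$$
This proves (H).

Take $B'$ and $\phi_1,\dots,\phi_r$ from Theorem 2. Since $Y_{(1+\varepsilon h)m}=Y+\varepsilon Y^h$, every $h\in L^\infty(B')$ orthogonal to the $\phi_s$ is neutral at $Y$. By Lusin's theorem, shrink $B'$ to a compact band on which the $\phi_s$ are continuous. The map $S_Y$ is a homeomorphism of $B'$ onto its image. Tietze's theorem therefore gives continuous $g_s$ on $[0,1]$ with $\phi_s=g_s\circ S_Y$ on $B'$. ∎

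We can now state the main result.

**Theorem 3.** *For a law-invariant convex risk measure $\rho:L^q\to\mathbb R$, the following are equivalent.*

*(a) For every $X\in L^q$ and every distortion risk measure $H_g$, each Pareto optimal rule for $(\rho,H_g)$ is a mixture of Pareto optimal ladders.*

*(b) For every $X\in L^q$ and every band $T$, two agents who both use $\rho$ and are restricted to rules with $f_1'=f_2'=1/2$ outside $T$ have an optimal rule that is a ladder on $T$.*

*(c) $\rho$ has no rigid band.*

*(d) $\rho$ has locally finite rank.*

*Proof.* By Lemma 2, each of (a) and (b) implies (c). By Lemma 3, (c) implies (d). Assume (d). Theorem 1 with $T=\mathbb R$ gives (a), since a rule with the same risks as a Pareto optimal rule is Pareto optimal. In (b), an optimal rule exists by compactness and lower semicontinuity, and Theorem 1 replaces it by a ladder on $T$. ∎

Conditions (a) and (b) are two ways of saying that proportional sharing is dispensable. The first says that it occurs only as an average over ties. The second says that it can be avoided on any band that is open to trade. Either one forces the preferences to have locally finite rank.

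## 5. Constrained Risk Sharing

We now introduce the frictions of [20]. Agent $i$ minimizes
$$V_i(Y_i)=\rho_i\big((1+b_i)Y_i+a_i+c_i\,\mathbb EY_i\big),\qquad b_i\ge0,\quad a_i,c_i\in\mathbb R.$$
An allocation is *feasible* if it satisfies finitely many constraints $\sigma_{ij}(Y_i)\le L_{ij}$, where each $\sigma_{ij}$ is a regulator's risk measure. Constrained Pareto optimality refers to the costs $V_i$ and to feasible allocations.

**Theorem 4.** *Suppose that each $\rho_i$ and each $\sigma_{ij}$ satisfies the equivalent conditions of Theorem 3, and let $X\in L^q$.*

*(i) For every feasible allocation there is a feasible ladder under which no agent is worse off.*

*(ii) Every constrained Pareto optimal rule is a mixture of constrained Pareto optimal ladders that leave each agent's cost unchanged.*

*Proof.* Put $\bar\rho_i(Y)=\rho_i((1+b_i)Y)/(1+b_i)$. Rescaling the loss axis in Definition 2 shows that this risk measure has locally finite rank. Moreover,
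$$V_i=(1+b_i)\bar\rho_i+a_i+c_i\mathbb E.$$
Apply Theorem 1 with $T=\mathbb R$, and with $\mathcal F_i$ consisting of $\bar\rho_i$, $\mathbb E$ and the $\sigma_{ij}$. Every feasible rule is then a mixture of feasible ladders with the same costs, which gives (ii). By (P1) and (P4), every feasible allocation is weakly improved by a feasible rule, which gives (i). ∎

Because no cost increases, the ladders also respect any rationality constraints satisfied by the original allocation.

Call a class of risk measures a *ladder domain* if, for every $X$ and every finite frictionless market of agents from the class, each Pareto optimal rule is a mixture of Pareto optimal ladders.

**Corollary 1.** *The risk measures of locally finite rank form the largest ladder domain that contains the distortion risk measures. This class is closed under convex combinations, finite maxima and inf-convolutions.*

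*Proof.* The class is a ladder domain by Theorem 4. Any member of a ladder domain containing the distortion risk measures satisfies Theorem 3(a), and so belongs to the class.

For convex combinations and maxima, apply Definition 2 successively to the constituents and collect the conditions (2).

Let $\rho(X)=\inf_W\{\rho_1(W)+\rho_2(X-W)\}$. The infimum is attained by a rule $f$, and $\rho$ is a risk measure [10]. Every band contains a band on which $f_1'\ge1/2$ throughout or $f_2'\ge1/2$ throughout. Apply Lemma 1 to the corresponding agent and give the perturbation to that agent. This yields $\rho(X+\varepsilon X^u)\le\rho(X)$ for the $u$ of that lemma and small $|\varepsilon|$. So these $u$ are neutral. ∎

## 6. Examples

In this section $q=\infty$. We begin with rank-dependent preferences. Let $g$ be a continuous distortion, and let $\ell:\mathbb R\to\mathbb R$ be convex and strictly increasing with $\ell(0)=0$. Define the risk measure $\rho_{g,\ell}(Y)$ as the unique $a$ with
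$$H_g(\ell(Y-a))=0.$$

**Proposition 1.** *$\rho_{g,\ell}$ has locally finite rank if and only if the support $\Sigma$ of the measure $\ell''$ is Lebesgue null.*

*Proof.* Given $h$, write $\psi(y)=\int_{-\infty}^yh$, so that $Y^h=\psi(Y)$.

Suppose that $|\Sigma|=0$, and translate $Y$ so that $\rho_{g,\ell}(Y)=0$. Every band contains a band $B'$ inside a compact interval $I$ on which $\ell$ is affine, say with slope $s$. Let $h\in L^\infty(B')$ satisfy $\int h=\int h\,g(S_Y)=0$. For small $|\varepsilon|$, the map $y\mapsto y+\varepsilon\psi(y)$ is non-decreasing, preserves $I$, and is the identity outside $I$. Thus $\ell(y+\varepsilon\psi(y))=\ell(y)+\varepsilon s\psi(y)$. By (1), $h$ is neutral.

Suppose that $|\Sigma|>0$, and choose $L$ so that $B=\Sigma\cap(-L,L)$ is a band. Since $\ell(-L)<0<\ell(L)$, there is a law $P_*$ on $[-L,L]$ with positive density and $\int\ell\,dP_*=0$. Since $g$ is continuous, there is a bounded $Y$ such that $g\circ S_Y$ is the survival function of $P_*$. Then $\rho_{g,\ell}(Y)=0$. If $h\in L^\infty(B)$ is neutral, (1) gives, for small $\varepsilon>0$,
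$$\int\big[\ell(y+\varepsilon\psi(y))+\ell(y-\varepsilon\psi(y))-2\ell(y)\big]\,P_*(dy)=0.$$
The integrand is continuous and non-negative, so it vanishes on $[-L,L]$. At a point of $\Sigma$, this forces $\psi(y)=0$. Hence $\psi=0$ on $B$, and $h=\psi'=0$ a.e. on $B$. So Definition 2 fails. ∎

Piecewise linear $\ell$ therefore gives ladders for every continuous distortion. This covers the coherent expectiles. The choice $\ell(y)=e^{\gamma y}-1$ gives the exponential-distortion risk measure $\gamma^{-1}\ln H_g(e^{\gamma Y})$ of [20, Section 7]. It has a rigid band for every $\gamma>0$ and every continuous $g$.

*Example 1.* Coherence does not suffice. Consider
$$\rho(Y)=\mathbb EY+\theta\,\|(Y-\mathbb EY)_+\|_s,\qquad0<\theta\le1,\quad1\le s<\infty.$$
For $s=1$, take $B'$ inside a compact interval that avoids $\mathbb EY$. The conditions $\int h=\int h\,S_Y=0$ then make $h$ neutral, so $\rho$ has locally finite rank.

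For $s>1$, let $Y$ be uniform on $[-1,1]$, and suppose that $h\in L^\infty([1/2,1])$ is neutral. For small $\varepsilon>0$, put $Z^\pm=Y\pm\varepsilon(Y^h-\mathbb EY^h)$. Then
$$(Z^+)_++(Z^-)_+\ge2Y_+,\qquad\|(Z^+)_+\|_s+\|(Z^-)_+\|_s=2\|Y_+\|_s.$$
Equality in Minkowski's inequality gives $(Z^+)_+=cY_+$ for a constant $c$. On $\{1/4<Y<1/2\}$ this forces $c=1$ and $\mathbb EY^h=0$, and then $h=0$. So $\rho$ does not have locally finite rank.

*Example 2.* A risk measure of locally finite rank may involve a continuum of distortions. Write $H_c$ for the proportional hazards measure with $g(p)=p^c$, and let
$$\rho(Y)=\max_{1/2\le c\le1}\Phi(c),\qquad\Phi(c)=H_c(Y)-(1-c)^2.$$
The integral defining $H_c(Y)$ is bounded and analytic for $c\in(0,\infty)$, so $\Phi$ is analytic and not constant. It has finitely many maximizers $c_j$ in $[1/2,1]$, and $\rho(Y)-\Phi$ vanishes there to order at most some $k$.

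Impose (2) for the functions $p^{c_j}(\ln p)^l$, $0\le l<k$. Then $|\int h\,S_Y^c\,dt|$ is bounded on $[1/2,1]$ by a multiple of $\rho(Y)-\Phi(c)$. By (1), $h$ is neutral.

## 7. The Special Case of a Fixed Loss

Theorem 3 concerns all losses at once. For one fixed loss, ladders are typical in the sense of category. The argument is an instance of the Baire method for bang-bang problems [9].

Let $q=\infty$. Give the set $\mathcal M$ of risk measures the completely metrizable topology of uniform convergence on bounded subsets of $L^\infty$.

**Proposition 2.** *Fix $X\in L^\infty$. For a dense $G_\delta$ set of frictionless markets in $\mathcal M^n$, all Pareto optimal rules give the same allocation up to cash transfers, and this allocation is given by a ladder.*

*Proof.* Let $\Sigma$ be the support of the law of $X$, translated to contain $0$. Consider only rules with $f(0)=0$. Their shares $f_i(X)$ form a compact set $\mathcal S\subset L^\infty$, and risk measures are 1-Lipschitz on $L^\infty$. The set of optimal rules therefore has closed graph as a function of the market. The function
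$$D(f)=\sum_i\int_\Sigma f_i'(1-f_i')\,dt$$
is upper semicontinuous. Let $O_k$ be the set of markets in which all optimal $f,\tilde f$ satisfy $D(f)<1/k$ and $\max_i\|f_i(X)-\tilde f_i(X)\|_\infty<1/k$. By compactness, $O_k$ is open.

We show that $\bigcap_kO_k$ is dense. Fix a market $(\rho_i)$ and $\varepsilon\in(0,1)$. Apply (P3) at the points of a finite $\varepsilon/2$-net of $\mathcal S$. The maximum $\sigma_i$ of the resulting minorants has locally finite rank. It satisfies $\sigma_i\le\rho_i$ everywhere and $\sigma_i\ge\rho_i-\varepsilon$ on $\mathcal S$. By Theorem 4, the market $(\sigma_i)$ has an optimal ladder $f^*$.

Let $A_u$ be the Average Value-at-Risk with distortion $\min(p/u,1)$, and put
$$\tau_i(Y)=\sup_{0<u\le1}\big[A_u(Y)-A_u(f_i^*(X))\big],\qquad\rho_i^\varepsilon=(1-\varepsilon)\max(\rho_i-\varepsilon,\sigma_i)+\varepsilon\tau_i.$$
Then $\rho_i^\varepsilon\to\rho_i$ in $\mathcal M$ as $\varepsilon\to0$.

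For any rule $f$ and any $u$, the brackets evaluated at $Y=f_i(X)$ sum to zero, by comonotone additivity. Hence $\sum_i\tau_i(f_i(X))\ge0$. Equality holds exactly when each bracket is constant in $u$, that is, when $f=f^*$ on $\Sigma$. These are therefore the optimal rules of $(\rho_i^\varepsilon)$, and this market lies in every $O_k$.

In a market of $\bigcap_kO_k$, the optimal rule is unique on $\Sigma$ and is a ladder there. On each bounded gap of $\Sigma$, give the agents consecutive intervals whose lengths equal their increments over that gap. Give the two unbounded gaps to agent 1. The result is a ladder with the same allocation. ∎

## 8. Summary and Conclusions

We have determined the domain of the Ludkovski–Young conjecture, in the form that every comonotone optimum is a mixture of optimal ladders. The largest such domain containing the distortion risk measures consists of the risk measures of locally finite rank. Within it, additional agents, linear transaction costs and regulatory constraints preserve the ladder structure. Outside it there is a rigid band, on which two identical agents with equal shares elsewhere must also share equally.

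Two questions are left open. We have not characterized the weaker property that at least one optimum is a ladder when every loss level can be traded. Nor do our results bound the number of layers, which can be infinite even for distortions. It would be useful to find regularity conditions on the functions in (2) under which the rank controls that number.
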